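# Bayesian Network Classifiers of Unknown Structure: Polynomial Time at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification when the class variable and $p$ features follow a Bayesian network of bounded in-degree whose graph is *unknown*. Fitting such a graph is NP-hard. We prove that the Bayes risk can nevertheless be approached to any fixed accuracy in polynomial time from $O(p\ln p)$ observations, and that this order is optimal. The features may be discrete or Gaussian. No faithfulness, positivity, condition number or out-degree assumption is needed. The classifier is an *additive discriminant*, built by repeatedly reweighting the sample and adding the block of features with the largest discriminative power. Its excess risk is at most of order $\rho^{1/4}\ln(e/\rho)$, where $\rho$ is an explicit high dimensionality factor, and no classifier is uniformly consistent unless $\rho\to0$. The guarantee requires bounded in-degree only of the class node and its children. In that generality we show that $1/4$ is the exact exponent for statistical query algorithms with polynomially many queries, whereas exhaustive search attains $1/2$.

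## 1 INTRODUCTION

Bayesian network classifiers improve on naive Bayes by letting each feature depend on a few other features as well as on the class [13,19]. They are intended for problems with many features, where a full joint distribution cannot be estimated. It is therefore basic to ask how accurate they can be when the number of features $p$ is comparable to the sample size $n$.

Pavlenko and von Rosen [18] answered this question for a network consisting of known independent blocks. They used the additive form of the discriminant to express the limiting error through the ratio of the number of blocks to the sample size. In applications, however, the network is seldom known. Finding the best one is NP-hard as soon as two parents are allowed [7], and structure learning stays hard in the large sample limit [8]. For general graphs, the known methods with nearly linear sample size search through exponentially many networks.

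The purpose of this paper is to remove that search. We show that a boosting procedure over small blocks of features runs in polynomial time and, for any prescribed $\eta\in(0,1]$, has expected misclassification probability at most

$$(1+C\eta)\,\mathcal R^*+C\eta^{-3}\rho\ln^4(e/\rho).$$

Here $\mathcal R^*$ is the Bayes risk. The factor $\rho$ is of order $p\ln p/n$ when all features are children of the class, and it is smaller when only some of them are. The bound holds for every graph of bounded in-degree and all parameter values. The procedure never estimates the graph. Acyclicity enters only in the analysis, where it makes the product of the local likelihood ratios a supermartingale. This property implies that $O(p)$ greedy steps suffice for any fixed accuracy.

In addition, we determine the limits of such a guarantee. A term of order $\rho$ is unavoidable even with unlimited computation. The excess risk $\rho^{1/4}$, which results from optimizing $\eta$, is optimal up to logarithms for efficient statistical query algorithms over the model of Section 2.

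## 2 OVERVIEW OF THE MODEL AND OF EARLIER CLASSIFIERS

Let $y\in\{-1,1\}$ be the class and $\mathbf x=(x_1,\dots,x_p)$ the features. We observe $n$ independent copies $(\mathbf x^j,y^j)$ and write $\hat{\mathsf E}$ for the sample average. A discriminant $g$ assigns $\mathbf x$ to class $1$ if $g(\mathbf x)>0$ and to class $-1$ otherwise. Its misclassification probability is $\mathcal R(g)$. The Bayes risk is $\mathcal R^*=\mathsf E\,r(\mathbf x)$, where $r(\mathbf x)=\min_y\Pr(y|\mathbf x)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

We assume that $(\mathbf x,y)$ follows a Bayesian network on an unknown directed acyclic graph. The class node need not be a root. Call the class node and its children *active*. There are at most $\kappa$ active nodes, and each has at most $d<p$ features among its parents. The choice $\kappa=p+1$ is always allowed. The other nodes may have any number of parents and arbitrary conditional densities.

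Number the active nodes in topological order, and let $f_i(\mathbf x,y)$ be the conditional density of the $i$th one given its parents. Put

$$\mathcal D_i(\mathbf x)=\ln\frac{f_i(\mathbf x,1)}{f_i(\mathbf x,-1)},\qquad U_i=y\,\mathcal D_i(\mathbf x),\qquad U=\sum_{i=1}^{\kappa}U_i.$$

We set $\ln(0/0)=0$, and we add zero terms if there are fewer than $\kappa$ active nodes. Almost surely $U_i\in(-\infty,\infty]$. The remaining factors of the joint density do not involve $y$, so

$$\Pr(y|\mathbf x)=\sigma(U),\qquad\text{where } \sigma(u)=1/(1+e^{-u}).\tag{1}$$

Moreover $e^{-U_i}=f_i(\mathbf x,-y)/f_i(\mathbf x,y)$. Integrating this ratio over the $i$th active node, given all nodes that precede it, yields

$$\mathsf E\,[e^{-U_i}\mid U_1,\dots,U_{i-1}]\le1.\tag{2}$$

This also holds for the class node itself, where the integral is a sum over $y=\pm1$.

A *block* is any set $A$ of $d+1$ features, so there are $N=\binom p{d+1}$ blocks. To each block we attach a known linear space $V_A$ of functions of $\mathbf x_A$, of dimension at most $m$. We assume that every $\mathcal D_i$ lies in some $V_A$. The two main cases are as follows.

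- For features with $k$ values, $V_A$ consists of all tables and $m=k^{d+1}$. Here we also allow $\mathcal D_i$ to have infinite entries, so there is no restriction on the conditional probabilities.
- For linear Gaussian networks with the class as a root, $V_A$ consists of the polynomials of degree at most two and $m=\binom{d+3}2$. Intercepts, coefficients and variances may all depend on the class.

Our upper bounds use only this assumption, (1) and (2). They therefore also cover the independent blocks of [18] with exponential family densities and an unknown partition, each block being treated as one node.

Earlier guarantees restrict the graph or give up efficiency. Trees can be learned efficiently from nearly linear samples [3], which covers tree augmented naive Bayes [13]. Efficient methods also exist for a known chordal skeleton [2]. Abbeel, Koller and Ng [1] obtain polynomial time and sample size when both in-degree and out-degree are bounded and the probabilities are bounded away from zero. For general graphs, nearly linear sample size has been achieved in exponential time [4,6]. Discriminative and boosted network classifiers have been studied experimentally in [14,15].

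One may also regard (1) as a sparse logistic regression. The coefficients can have $\ell_1$ norm of order $\kappa$ or more, so the usual norm-based bounds ask for at least $\kappa^2$ observations. For sparse regression with general correlated covariates there is evidence that efficient methods do need that many [5,17].

The result closest to ours is that of Daskalakis and Pan [10]. They show that the squared Hellinger distance between two networks on a common graph is at most a sum of local distances. This gives an efficient *test* of equality from nearly linear samples, even for an unknown graph. They point out the absence of a learning algorithm with the same efficiency. Their test needs one block on which the classes differ. To classify, we need a useful block relative to *every* discriminant that is not yet nearly optimal.

## 3 HIGH-DIMENSIONAL FRAMEWORK FOR AN UNKNOWN NETWORK

Each active node requires $m$ parameters and the choice of one block. We accordingly define the high dimensionality factor by

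$$\rho=\frac{\kappa\,(m+\ln N)}{n}.\tag{3}$$

All our bounds hold for finite samples, so $p,\kappa,d$ and $m$ may grow with $n$.

We work with the logistic loss $\ell(u)=\ln(1+e^{-u})$. It is convex, decreasing and 1-Lipschitz, with $\ell'(z)=-\sigma(-z)$, and

$$\ell(z+v)-\ell(z)=\ln\big(1+\sigma(-z)(e^{-v}-1)\big)\le\sigma(-z)(e^{-v}-1).\tag{4}$$

For $\lambda>0$ define the *discounted margin*

$$M_\lambda=\sum_{i=1}^\kappa\psi_\lambda(U_i),\qquad \psi_\lambda(u)=\frac{1-e^{-\lambda u}}{\lambda}.$$

Section 4 will show that about $\kappa/\lambda$ greedy steps reach the loss of $M_\lambda$. The main point is thus to prove that $M_\lambda$ is almost as good as $U$ for a value of $\lambda$ that *does not depend on* $\kappa$. We first control its lower tail. As usual, $z^+=\max(z,0)$.

**Lemma 1:** *If $\Lambda\ge4$ and $\mu=1/\Lambda$, then $\mathsf E(-M_\mu-\Lambda)^+\le8\cdot2^{-\Lambda}$.*

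*Proof.* Let $\varphi(z)=(1+\mu z^+)^{1-\Lambda}$ and $G(z)=\int_z^\infty\varphi$. Then $G(z)\ge(-z)^+$ and $G(\Lambda)=2^{2-\Lambda}/(1-2\mu)\le8\cdot2^{-\Lambda}$. For $\xi\ge0$ put $z'=z+(1-\xi^\mu)/\mu$. We claim that

$$G(z')\le G(z)+\varphi(z)(\xi-1).\tag{5}$$

Equality holds at $\xi=1$, and the derivative of the left side in $\xi$ is $\varphi(z')\xi^{\mu-1}$. For $\xi>1$ we have $1+\mu z^+\le(1+\mu z'^+)\xi^\mu$, so this derivative is at most $\varphi(z)$. For $0<\xi<1$ we have

$$1+\mu z'^+\le(1+\mu z^+)(2-\xi^\mu)\le(1+\mu z^+)\xi^{-\mu},$$

so it is at least $\varphi(z)$. This proves (5), the case $\xi=0$ following by continuity.

Taking $\xi=e^{-U_i}$ and using (2), we see that $G(\Lambda+\sum_{l\le i}\psi_\mu(U_l))$ is a supermartingale in $i$. Hence $\mathsf E\,G(\Lambda+M_\mu)\le G(\Lambda)$. ∎

**Lemma 2:** *If $\Lambda\ge4$ and $0<\lambda\le1/(3\Lambda^2)$, then*

$$\mathsf E\,\ell(M_\lambda)\le\mathsf E\,\ell(U)+12\lambda\Lambda^2\,\mathcal R^*+8e^{-\Lambda/2}.$$

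*Proof.* Put $\mu=1/\Lambda$ and $\theta=3\lambda\Lambda/2$, so that $\theta\Lambda\le1/2$ and $\theta\le1/8$. For all $u\in(-\infty,\infty]$,

$$\psi_\lambda(u)\ge(1-\theta)\min(u,\Lambda)+\theta\psi_\mu(u).\tag{6}$$

Indeed, for $u\le\Lambda$ this says that $u-\psi_\lambda(u)\le\theta(u-\psi_\mu(u))$. For $u\le0$ it follows by comparing the power series termwise. For $0\le u\le\Lambda$ it follows from $u-\psi_\lambda(u)\le\lambda u^2/2$ and $u-\psi_\mu(u)\ge\mu u^2/3$. Beyond $\Lambda$ the left side of (6) has the larger derivative.

Let $\tilde U=\sum_i\min(U_i,\Lambda)$ and $Z=(1-\theta)\tilde U-\theta\Lambda$. Summing (6) gives $M_\lambda\ge Z-\theta(-M_\mu-\Lambda)^+$. By Lemma 1,

$$\mathsf E\,\ell(M_\lambda)\le\mathsf E\,\ell(Z)+2^{-\Lambda}.$$

Let $\mathcal B$ be the event that some $U_i$ exceeds $\Lambda$. By (2), the product $\prod_i(1+e^{-U_i})/2$ has mean at most one. Each factor is at least $e^{-U_i/2}$ and also at least $1/2$. On $\mathcal B$ the product is therefore at least $\frac12e^{\Lambda/2}e^{-\tilde U/2}$, whence

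$$\mathsf E[e^{-\tilde U/2}\mathbf 1_{\mathcal B}]\le2e^{-\Lambda/2}.$$

We have $\ell(z)\le e^{-bz}/b$ for $0<b\le1$. With $b=1/(2-2\theta)$ this gives $\ell(Z)\le2\sqrt e\,e^{-\tilde U/2}$. Thus $\mathcal B$ contributes at most $4\sqrt e\,e^{-\Lambda/2}$ to $\mathsf E\,\ell(Z)$.

Outside $\mathcal B$ we have $\tilde U=U$. If $U>\Lambda$, then $Z\ge\Lambda-1$ and $\ell(Z)\le e^{1-\Lambda}$. If $U\le\Lambda$, then $Z\ge U-2\theta\Lambda$, and (4) gives

$$\ell(Z)\le\ell(U)+\sigma(-U)(e^{2\theta\Lambda}-1)\le\ell(U)+6\lambda\Lambda^2\sigma(-U).$$

By (1), $\mathsf E\,\sigma(-U)=\mathsf E[2r(1-r)]\le2\mathcal R^*$. Finally, $2^{-\Lambda}+4\sqrt e\,e^{-\Lambda/2}+e^{1-\Lambda}\le8e^{-\Lambda/2}$. ∎

We next pass from the training loss to the misclassification probability, with no bound on the size of the discriminant. The tools are likelihood bracketing, as in [22], and symmetrization [11].

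Let $\mathcal G_T$ be the set of sums of $T$ functions from $\bigcup_AV_A$. It is a union of at most $N^T$ linear spaces of dimension at most $v=Tm$. By [21] and Sauer's lemma, one such space produces at most $\sum_{i\le v}\binom qi\le(e(1+q/v))^v$ outcomes of $q$ given comparisons of the form $g(\mathbf x)>t$. For an integer $K\ge2$, the class $\mathcal G_T$ thus produces at most

$$\Pi=N^T\big(e(1+nK/v)\big)^v$$

outcomes of $nK$ comparisons.

**Lemma 3:** *Let $\hat g\in\mathcal G_T$ be chosen from the sample, and let $\alpha=\mathsf E\hat{\mathsf E}\,\ell(y\hat g)-\mathsf E\,\ell(U)$. For $0<\eta\le1$,*

$$\mathsf E\,\mathcal R(\hat g)\le(1+\eta)^2\mathcal R^*+\frac{48}\eta\Big(\alpha+\frac1K+\frac{3\ln\Pi}n\Big).$$

*Proof.* We begin with a pointwise bound. Suppose that $u(y)\ge\sigma(yg(\mathbf x))$ for $y=\pm1$, and let $H=\sum_y(\sqrt{u(y)}-\sqrt{\Pr(y|\mathbf x)})^2$. Then

$$\Pr(g\text{ errs}\mid\mathbf x)\le(1+\eta)\,r(\mathbf x)+24H/\eta.\tag{7}$$

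Only the case where $g$ chooses the less probable class needs proof. The error is then $r+(1-2r)$, and $H\ge(\sqrt{1/2}-\sqrt r)^2\ge(1-2r)^2/8$. Either $1-2r\le\eta r$, or else $1-2r>\eta/3$ and so $1-2r\le24H/\eta$. This gives (7).

Now condition on $\mathbf x^1,\dots,\mathbf x^n$, and write $\pi_j(y)=\Pr(y|\mathbf x^j)$. To $g\in\mathcal G_T$ associate

$$u_j(1)=\lceil K\sigma(g(\mathbf x^j))\rceil/K,\qquad u_j(-1)=1+1/K-u_j(1).$$

Then $u_j(y)\ge\sigma(yg(\mathbf x^j))$, and at most $\Pi$ arrays $(u_j)$ occur. Let $H_j$ be the corresponding value of $H$. Since $\sum_y\sqrt{u_j(y)\pi_j(y)}=1+(1/K-H_j)/2$, each fixed array satisfies

$$\mathsf E\exp\Big(\frac12\sum_j\Big[\ln\frac{u_j(y^j)}{\pi_j(y^j)}+H_j-\frac1K\Big]\Big)\le1.$$

By Jensen's inequality, the expected maximum of the exponent over all arrays is at most $\ln\Pi$. Apply this to the array of $\hat g$, and use (1) and $\ln u_j(y^j)\ge-\ell(y^j\hat g(\mathbf x^j))$. After averaging over the features we obtain

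$$\mathsf E\,\frac1n\sum_jH_j\le\alpha+\frac1K+\frac{2\ln\Pi}n.\tag{8}$$

Draw fresh labels at the same points $\mathbf x^j$. Let $e_j(g)$ be the error indicators for these labels and $R'(g)$ their average. By (7),

$$\mathsf E\,R'(\hat g)\le(1+\eta)\mathcal R^*+\frac{24}\eta\,\mathsf E\,\frac1n\sum_jH_j.\tag{9}$$

The relabelled sample has the same law as the original one. Let $e_j'(g)$ be the error indicators on a further independent sample. Exchanging the two samples according to independent random signs $\varepsilon_j$ gives

$$\mathsf E\sup_{g\in\mathcal G_T}[\mathcal R(g)-(1+\eta)R'(g)]\le\frac1n\mathsf E\sup_{g\in\mathcal G_T}\sum_j\Big[\big(1+\tfrac\eta2\big)\varepsilon_j(e_j'-e_j)-\tfrac\eta2(e_j+e_j')\Big].$$

Given the two samples, at most $\Pi$ different sums occur on the right. Since $(e_j'-e_j)^2\le e_j+e_j'$, each has moment generating function at most one at $4\eta/9$. The right side is therefore at most $9\ln\Pi/(4\eta n)$. Together with (8) and (9), this proves the lemma. ∎

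## 4 REWEIGHTING THE ADDITIVE CLASSIFIER

The procedure combines the logistic weights of Collins, Schapire and Singer [9], the smoothed table updates of Schapire and Singer [20], and the shrinkage of relaxed greedy approximation [16,23]. These components are known. Our contribution is the guarantee for network models.

Suppose that $\rho\le1$, fix $\eta\in(0,1]$, and set

$$\Lambda=4+2\ln\frac1\rho,\qquad\lambda=\frac{\eta^2}{3\Lambda^2},\qquad\gamma=\frac\lambda{2\kappa},\qquad T=\Big\lceil\frac\Lambda\gamma\Big\rceil.\tag{10}$$

Start from $g_0=0$. In round $t$, give each observation the weight $\omega=\sigma(-(1-\gamma)y\,g_t(\mathbf x))$. Define the gain of a function $h$ and the current *discriminative power* of a block $A$ by

$$\Gamma(h)=\hat{\mathsf E}\big[\omega\,(1-e^{-yh(\mathbf x)})\big],\qquad\mathcal J_A=\sup_{h\in V_A}\Gamma(h).$$

Choose $h_t\in\bigcup_AV_A$ such that

$$\Gamma(h_t)\ge\frac12\max_A\mathcal J_A-\frac{20m}n,\tag{11}$$

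and put $g_{t+1}=(1-\gamma)g_t+h_t$. The output is $g_T\in\mathcal G_T$. The selected blocks may overlap and repeat, and they need not fit together into any acyclic graph.

For discrete features the step has a closed form. For a configuration $\mathbf u$ of $A$, let $W_\pm=\hat{\mathsf E}[\omega\mathbf 1\{\mathbf x_A=\mathbf u,\ y=\pm1\}]$. Then $\mathcal J_A=\sum_{\mathbf u}\Delta^2$, where $\Delta=|\sqrt{W_+}-\sqrt{W_-}|$. Take any positive numbers $a_\pm$ with

$$0\le a_\pm-\sqrt{W_\pm}\le\tau:=2/\sqrt n,\tag{12}$$

for instance $a_\pm=\sqrt{W_\pm}+1/\sqrt n$. Put $h(\mathbf u)=\ln(a_+/a_-)$ and $\zeta=|a_+-a_-|$. We have $0\le a_\pm-W_\pm/a_\pm\le2\tau$ and $|\zeta-\Delta|\le\tau$. The contribution of $\mathbf u$ to the gain is therefore

$$(a_+-a_-)\Big(\frac{W_+}{a_+}-\frac{W_-}{a_-}\Big)\ge\zeta^2-2\tau\zeta=(\zeta-\tau)^2-\tau^2\ge\frac{\Delta^2}2-5\tau^2.$$

So the block that maximizes $\sum_{\mathbf u}(\zeta^2-2\tau\zeta)$ satisfies (11). One round takes $O(Nn(d+1))$ arithmetic operations.

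For continuous features, the step minimizes the convex function $\ln\hat{\mathsf E}[\omega e^{-yh}]$ of at most $m$ variables for each block, to accuracy $1/n$. The proof below compares $h_t$ only with the functions $\lambda\mathcal D_i$. If their coefficients and the sample values of the basis functions are at most $2^b$ in absolute value, the search can thus be confined to a box. The ellipsoid method then needs $\mathrm{poly}(n,m,b)$ operations per block. The number $b$ does not enter the risk bound.

**Lemma 4:** *Almost surely,*

$$\hat{\mathsf E}\,\ell(yg_T)\le\hat{\mathsf E}\,\ell(M_\lambda)+e^{-\Lambda}+\frac{20m}{\gamma n}.$$

*Proof.* Each $\lambda\mathcal D_i$ belongs to some $V_A$, or is a limit of truncated tables. The largest power is at least the average gain of these functions, so

$$\frac12\max_A\mathcal J_A\ge\frac1{2\kappa}\sum_i\Gamma(\lambda\mathcal D_i)=\gamma\,\hat{\mathsf E}[\omega M_\lambda].$$

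Write $z=(1-\gamma)yg_t$, so that $\omega=-\ell'(z)$. Using (4) and (11), and then convexity twice, we find

$$\begin{aligned}
\hat{\mathsf E}\,\ell(yg_{t+1})&\le\hat{\mathsf E}\,\ell(z)-\Gamma(h_t)\\
&\le\hat{\mathsf E}\,[\ell(z)+\ell'(z)\gamma M_\lambda]+20m/n\\
&\le\hat{\mathsf E}\,\ell\big((1-\gamma)yg_t+\gamma M_\lambda\big)+20m/n\\
&\le(1-\gamma)\hat{\mathsf E}\,\ell(yg_t)+\gamma\hat{\mathsf E}\,\ell(M_\lambda)+20m/n.
\end{aligned}$$

Iterating proves the claim, since $\ell(0)<1$ and $(1-\gamma)^T\le e^{-\Lambda}$. ∎

These estimates lead to our main result.

**Theorem 1:** *For every network in the model of Section 2 with $\rho\le1$, and every $\eta\in(0,1]$, the procedure stops after $T\le C\kappa\eta^{-2}\ln^3(e/\rho)$ rounds, and*

$$\mathsf E\,\mathcal R(g_T)\le(1+C\eta)\,\mathcal R^*+C\eta^{-3}\rho\ln^4(e/\rho).\tag{13}$$

*In particular, the choice $\eta=\min\{1,\rho^{1/4}\ln(e/\rho)\}$ gives*

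$$\mathsf E\,\mathcal R(g_T)-\mathcal R^*\le C\rho^{1/4}\ln(e/\rho).\tag{14}$$

*Proof.* By (10), $\kappa\le T\le7\kappa\Lambda^3/\eta^2$ and $e^{-\Lambda/2}\le\rho$. Lemmas 4 and 2 give

$$\alpha\le4\eta^2\mathcal R^*+C\rho\Lambda^2/\eta^2\tag{15}$$

for $\hat g=g_T$. Take $K=\lceil2/\rho\rceil$. By (3), $1+nK/v\le4\rho^{-2}(1+m^{-1}\ln N)$. Consequently

$$\ln\Pi\le2T\ln N+Tm\ln(4e/\rho^2)\le T\Lambda(m+\ln N)\le7n\rho\Lambda^4/\eta^2.$$

Lemma 3 now yields (13). The bound (14) follows by substitution, and it is trivial when $\rho^{1/4}\ln(e/\rho)\ge1$. ∎

**Example:** Let every feature be binary and depend on the class and on at most $d$ other features, as in [19]. For fixed $d$ and any fixed excess risk, Theorem 1 requires $O(p\ln p)$ observations and $O(p^{d+3}\ln p)$ operations. The same sample size suffices for quadratic discrimination between two Gaussian networks on a common unknown graph of in-degree $d$, however ill-conditioned their covariance matrices are. The two classes may also have different graphs with a common topological order, since the union of these graphs has in-degree at most $2d$. If only $\kappa$ nodes are active, $O(\kappa\ln p)$ observations suffice, so $p$ may greatly exceed $n$.

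## 5 LIMITS OF CLASSIFICATION ACCURACY

We first show that $\rho$ is the correct high dimensionality factor, jointly in all its parameters and without any restriction on computation.

**Theorem 2:** *Let the features take $k\ge2$ values, and let $d\ge2$, $p\ge8d$ and $3\le\kappa\le p+1$. Consider the networks with at most $\kappa$ active nodes and $\mathcal R^*=0$ in which every node has at most $d$ feature parents. Their minimax expected misclassification probability is at least $c\min(1,\rho)$, and it tends to $1/2$ as $\rho\to\infty$.*

*Proof.* Let $s=\min(\kappa-2,\lfloor p/8\rfloor)\ge\kappa/16$ and $q\in(0,1]$. The class is a fair sign. Independently, an index $I$ equals $0$ with probability $1-q$ and is otherwise uniform on $\{1,\dots,s\}$.

We represent $I$ by the features $\mathbf 1\{I\le i\}$, $0\le i<s$, which form a Markov chain. For $0\le i\le s$ we add a selector $z_i$ and an output $o_i$, both zero unless $I=i$. When $I=i$, the selector is uniform on $\{1,\dots,k-1\}$. It needs at most two parents in the chain. The output $o_i$ has as parents the class, $z_i$, and $d-1$ of the remaining features. Those remaining features are independent roots, and there are $p-3s-2\ge p/2$ of them. When $I=0$, the output $o_0$ displays the class. We complete the network in two ways, each with $\mathcal R^*=0$.

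*Unknown tables.* Let the roots be uniform, fix $d-1$ of them, and choose $\lfloor k/2\rfloor$ disjoint pairs of feature values. When $I=i\ge1$, the output picks a uniform pair, and then its first or second element according to the sign of $y\xi$. There is a separate unknown sign $\xi$ for each combination of $i$, $z_i$, the values of the fixed roots, and the pair. These combinations are equally likely, and their number is

$$Q_1=s(k-1)k^{d-1}\lfloor k/2\rfloor\ge sm/6.$$

Draw the signs independently and uniformly. On a combination absent from the sample, every rule errs with probability $1/2$. The average risk is therefore at least

$$\frac q2\Big(1-\frac{nq}{Q_1}\Big).\tag{16}$$

*Unknown parents.* Let the roots be fair bits. When $I=i\ge1$, the output displays $y\chi_i$, where $\chi_i\in\{-1,1\}$ is the parity of an unknown set of $d-1$ roots. Draw these sets independently and uniformly. The number $Q_2$ of possible sets satisfies $Q_2\ge(p/2d)^{d-1}\ge4$, and

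$$\ln N\le(d+1)\ln\frac{ep}{d+1}\le9\ln Q_2.$$

Suppose that $n_i$ observations have $I=i$. The posterior law of $\chi_i$ is uniform on the $\nu$ parities consistent with them. At fixed values of the roots, the parities fall into at most $2^{n_i}$ classes according to their values on these observations. Hence $\mathsf E[1/\nu\mid n_i]\le2^{n_i}/Q_2$.

Distinct parities are orthonormal, so the mean absolute value of their posterior average is at most $\nu^{-1/2}$. The error on a new observation with $I=i$ is thus at least $(1-\nu^{-1/2})/2$. By Markov's inequality, $n_i>\frac12\log_2Q_2$ has probability at most $2nq/(s\log_2Q_2)$. The average risk is therefore at least

$$\frac q2\big(1-Q_2^{-1/4}\big)\Big(1-\frac{2nq}{s\log_2Q_2}\Big).\tag{17}$$

Take $q=\min(1,Q_1/2n)$ in (16) and $q=\min(1,s\log_2Q_2/4n)$ in (17). We obtain the bounds $c\min(1,\kappa m/n)$ and $c\min(1,\kappa\ln N/n)$, which prove the first assertion.

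If $\rho\to\infty$, take $q=1$ and pass to subsequences. If $\kappa m/n\to\infty$, then (16) tends to $1/2$. If $\kappa m/n$ stays bounded, then both $\kappa\ln N/n$ and $Q_2$ tend to infinity, and (17) tends to $1/2$. Random guessing attains $1/2$. ∎

In the range of Theorem 2, uniformly consistent classification is thus possible exactly when $\rho\to0$. For bounded $d$, it is then possible in polynomial time. For fixed $\eta$, the remainder in (13) is optimal apart from the factor $\ln^4(e/\rho)$. Observe also the contrast with [18]. When $p/n$ tends to a positive constant and all nodes may be active, an unknown graph drives the worst-case error to $1/2$.

It remains to explain the exponent in (14). By the count preceding Lemma 3, the classifiers in $\mathcal G_\kappa$ have Vapnik-Chervonenkis dimension $O(\kappa(m+\ln N))$, and they include a Bayes rule. Exhaustive minimization of the training error therefore has excess risk $O(\rho^{1/2})$ [11].

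We show that the difference between the two exponents has a computational origin, in the statistical query model of [12]. An algorithm in this model submits functions $\phi(\mathbf x,y)\in[0,1]$. For a query with mean $\bar\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\bar\phi(1-\bar\phi)/n}\}$ of $\bar\phi$. This corresponds to the accuracy of an average of $n$ observations.

**Theorem 3:** *(i) For discrete features and $\rho_0=\kappa m/n\le1$, the procedure of Section 4 can be run with $2mN$ queries to $\mathrm{VSTAT}(n)$ per round. It then attains excess risk at most $C\rho_0^{1/4}\ln^{1/2}(e/\rho_0)$.*

*(ii) For every integer $a\ge1$ there is $c_a>0$ with the following property. Let $s$ be a sufficiently large prime, let $s\le n\le c_as^2$, and put $d=1$, $\kappa=2s$, $p=2s^2$. Every algorithm making at most $p^a$ queries to $\mathrm{VSTAT}(n)$ has expected excess risk at least $c_a(\kappa/n)^{1/4}$, for some binary network in the model of Section 2 and some valid oracle.*

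*Proof of (i).* Run the procedure with $\mathsf E$ in place of $\hat{\mathsf E}$ and $\rho_0$ in place of $\rho$. Each $W_\pm$ is the mean of a query. If the answer is $\tilde W$, then $\sqrt{\tilde W^+}+1/\sqrt n$ satisfies (12). The proof of Lemma 4 applies unchanged, so (15) holds with $\rho_0$ for $\alpha=\mathsf E\,\ell(yg_T)-\mathsf E\,\ell(U)$.

This $\alpha$ is the mean Kullback-Leibler divergence between the true and the fitted class probabilities. Hence $\alpha\ge\mathsf EH$ for $u(y)=\sigma(yg_T)$. By (7), the excess risk is at most $C(\eta+\rho_0\Lambda^2/\eta^3)$. Take $\eta=\min(1,\rho_0^{1/4}\Lambda^{1/2})$.

*Proof of (ii).* We hide a naive Bayes model among decoys. Given a coarse value of their sum, the informative features are weakly negatively correlated, much as in the negative spike models of [5,17]. The final counting argument is that of [12].

*The networks.* Let $t=2a+3$, and let $\epsilon\in(0,1]$ be a small constant depending on $a$. Put

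$$L=\lfloor\epsilon\sqrt s\,(s/n)^{1/4}\rfloor,\qquad\delta=L/\sqrt s,\qquad\beta=1/\sqrt s.$$

For large $s$ we have $2\le L\le\sqrt s$. Index $s^2$ *main* features by $\mathbb F_s^2$, and let $S$ range over the graphs of the polynomials of degree at most $t$. This gives $s^{t+1}$ sets of size $s$, any two of which share at most $t$ points.

The class is a fair sign. Given $y$, the features in $S$ are independent Bernoulli variables with mean $\sigma(y\beta)$. Let $w$ be their sum. Partition $\{0,\dots,s\}$ into cells as follows. *Long* cells are intervals of $L$ integers, which together cover $|w-s/2|\le\sqrt s$ and lie within $|w-s/2|\le2\sqrt s$. All other cells are singletons. Let $B$ be the cell containing $w$, and put $\theta_b=\mathsf E[w/s\mid B=b,y=1]$. The rest of the network is as follows.

- Each cell $b$ has an indicator feature $\mathbf 1\{B=b\}$.
- The main features outside $S$ are children of the indicators. They are independent Bernoulli variables with mean $\theta_B$.
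- Each long cell $b$ has a flag, whose parents are the class and the indicator of $b$. The flag is zero if $B\ne b$. If $B=b$, it equals one with probability $\Pr(-y\mid B=b)$, the posterior probability of the opposite class.

Pad with constant features to reach $p$, and call the resulting law $P_S$. It has at most $2s$ active nodes, each with at most one feature parent. Define a reference law $P_0$ with the same distribution of the class, the indicators and the flags. Given these, let *all* main features be independent Bernoulli variables with mean $\theta_B$.

*The Bayes risks.* Let $\nu_{b,y}$ be the law of $w$ given $B=b$ and $y$. On $b$ it is proportional to $\binom swe^{y\beta w}$. In a long cell, consecutive masses have ratio $1+O(s^{-1/2})$, so every mass is at least $c/L$. The function $\ln(\nu_{b,1}/\nu_{b,-1})$ is linear with slope $2\beta$. Its absolute value is therefore at least $\delta/2$ at $\lfloor L/2\rfloor$ or more points. It follows that $\nu_{b,1}$ and $\nu_{b,-1}$ have total variation distance at least $c\delta$.

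By Chebyshev's inequality, $B$ is long with probability at least $1/2$. On long cells the posterior log odds $2\beta(w-s/2)$ lie in $[-4,4]$. Thus some flag equals one with probability at least $c$. Given $B$ and this event, the class is fair, by the choice of the flag probabilities.

Under $P_0$ the main features add no information, so the error on this event is $1/2$. Under $P_S$ the use of $w$ reduces it by $c\delta$. Off this event, the Bayes rule of $P_0$ has the same error under both laws. The Bayes risks therefore satisfy

$$\mathcal R_S^*\le\mathcal R_0^*-c\delta.\tag{18}$$

*The likelihood ratios.* Put $\mathcal L_S=dP_S/dP_0$. By exchangeability, it equals $\nu_{B,y}(w)$ divided by the $\mathrm{Bin}(s,\theta_B)$ probability of $w$. The latter is at least $e^{-s\,\mathrm{KL}(w/s\,\|\,\theta_B)}/(s+1)$. For $w\in B$, the divergence is zero in a singleton cell and $O(1/s)$ in a long cell. Hence $\mathcal L_S\le Cs$.

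Under an exponential tilt, the derivative of the mean is the variance, which within a cell is at most $L^2/4$. For $w\in b$ and either class we thus have

$$|w/s-\theta_b|\le s^{-1/2},\qquad\big|\mathsf E[w/s\mid b,y]-\theta_b\big|\le\delta^2/\sqrt s.\tag{19}$$

Let $S\ne S'$ share $u\le t$ points. Let $F$ be the conditional likelihood ratio of these $u$ features given $(B,y)$, which is the same for $S$ and $S'$. Integrating out the other features gives

$$\mathsf E_0[(\mathcal L_S-1)(\mathcal L_{S'}-1)]=\mathsf E_0(F-1)^2.$$

Consider a pattern of $i$ ones and $u-i$ zeros, and let $f(\theta)=\theta^i(1-\theta)^{u-i}$. Comparing sampling with and without replacement shows that, given $w$, the pattern has probability $f(w/s)+O_t(1/s)$.

For cells within $[s/4,3s/4]$ we have $f(\theta_b)\ge4^{-t}$. Taylor expansion at $\theta_b$ and (19) then give $F=1+O_t(\delta^2/\sqrt s+1/s)$. The other cells have total probability at most $2e^{-cs}$, and $F\le Cs$ on them. Consequently

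$$0\le\mathsf E_0[(\mathcal L_S-1)(\mathcal L_{S'}-1)]\le O_t\Big(\frac{\delta^4}s+\frac1{s^2}\Big)\le\frac1{4n},\tag{20}$$

provided that $\epsilon$ and $c_a$ are small enough.

*The queries.* Fix a query $\phi$ with means $\phi_0$ under $P_0$ and $\phi_S$ under $P_S$. Say that it *exposes* $S$ if $\phi_0$ is not a valid answer under $P_S$. In that case $\Delta_S=|\phi_S-\phi_0|$ satisfies both $n\Delta_S^2>\Delta_S$ and

$$n\Delta_S^2>\phi_S(1-\phi_S)\ge\phi_0(1-\phi_0)-\Delta_S.$$

Adding the two inequalities gives $2n\Delta_S^2>\mathsf{Var}_0\phi$.

Suppose that $J\ge1$ sets are exposed, which forces $\mathsf{Var}_0\phi>0$. Sum the identities $\Delta_S=\pm\mathsf E_0[(\phi-\phi_0)(\mathcal L_S-1)]$ over these sets. The Cauchy-Schwarz inequality, (20) and $\mathsf E_0\mathcal L_S^2\le Cs$ yield

$$\frac{J^2}{2n}\le CsJ+\frac{J^2}{4n}.$$

Thus a query exposes at most $Csn\le Cs^3$ sets.

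Let the oracle for $P_S$ answer $\phi_0$ whenever this is valid, and $\phi_S$ otherwise. Fix the random bits of the algorithm, run it on the answers $\phi_0$, and treat the error indicator of its output $g$ as one more query. In total $O_a(s^{2a+3})$ of the $s^{2a+4}$ sets are exposed, which is less than half for large $s$.

For every other $S$, the algorithm outputs this same $g$. By (18), its risk under $P_S$ is at least

$$\mathcal R_0^*-n^{-1/2}\ge\mathcal R_S^*+c\delta-n^{-1/2}.$$

Since $\delta\sqrt n\ge\epsilon(sn)^{1/4}/2\to\infty$, the excess risk is at least $c\delta/2$ for large $s$. Averaging over $S$ and the random bits, and decreasing $c_a$ if necessary, completes the proof. ∎

## 6 Conclusions and open directions

We have shown that the hardness of structure learning does not prevent accurate classification. For bounded in-degree, an additive discriminant fitted in polynomial time approaches the Bayes risk of any network as soon as $\rho\to0$, and no procedure can weaken this condition. The network contributes a single property, inequality (2), which keeps the number of boosting rounds linear in the number of active nodes.

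Two questions remain. Theorem 3 concerns statistical query algorithms, and its hard networks have many parents at some inactive nodes. We do not know whether the exponent $1/4$ can be improved in polynomial time when *all* in-degrees are bounded. Also, (2) can fail when the two classes follow graphs with no common topological order, and our method does not give nearly linear sample size in that case.
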